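\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Synthetic PIT Characterisation\\
of Calibrated Forecast Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster may revise a probability forecast many times before the outcome is known. Wilkinson and Ferro characterised the auto-calibration of such a sequence by a martingale property and by the conditional uniformity of its synthetic probability integral transform (PIT) values, and showed that these values are then independent. We give a short, self-contained proof. One pair of inequalities yields both the uniformity of the PIT and its converse. Independence follows by conditioning on all the forecasts and the outcome at once. A single argument covers real-valued outcomes and outcomes in any Borel space, with no continuity assumptions.
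\end{abstract}

\section{Introduction}
A probability forecast for an observation $Y$ is a random probability measure $\mu$ on the space in which $Y$ lies. The forecast is \emph{auto-calibrated} when it can be taken at face value, in the sense that $\mu$ is the conditional distribution of $Y$ given $\mu$ (see \cite{Tsy} and \cite{GR}). For \emph{rolling-event} sequences, where each forecast concerns a new observation, calibration is usually checked by testing whether the probability integral transform (PIT) values are independent and uniform (\cite{Daw}, \cite{DGT}).

In a \emph{fixed-event} sequence all the forecasts concern one observation. In \cite{Nor}, Nordhaus studies such sequences of point forecasts through their revisions. In \cite{WF}, Wilkinson and Ferro treat probability forecasts. They show that auto-calibration of the sequence is a martingale property (their Proposition 2.4). They then evaluate each forecast at a random draw from its successor, and call the result a \emph{synthetic PIT value}. Their main result, Proposition 4.4, is that for real $Y$ the sequence is auto-calibrated exactly when each of these values is uniform and independent of the forecasts so far, and that the values are then mutually independent. Their Proposition 4.5 carries the forward implications over to Borel spaces.

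Their proof, which is the only one we know of, is a reduction to the rolling-event case. It develops the rolling-event theory, proves by conditional-independence arguments that the random draws turn a martingale into a calibrated rolling-event sequence, and quotes a converse for the PIT from \cite{Mod}. We prove all three propositions without this reduction, and we prove the converse along the way. The only tools are textbook properties of conditional distributions. The definitions and results are those of \cite{WF}, apart from a converse in Borel spaces that needs no extra work; our contribution is the proof.

Section \ref{fixed} contains the definitions and the martingale characterisation, and section \ref{pit} the one fact about the PIT that we need. The main theorem is proved in section \ref{synthetic}. Section \ref{revisions} reads off its form in terms of revisions, section \ref{examples} has two examples, and section \ref{discussion} compares the proofs. All random objects live on a probability space $(\Omega,\mathcal F,\PP)$, and `uniform' means distributed according to Lebesgue measure $\lambda$ on $[0,1]$.

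\section{Fixed-event sequences and martingales}\label{fixed}
Let $(S,\mathcal S)$ be a Borel space, that is, a measurable space isomorphic to a Borel subset of $\RR$. A random element $\eta$ of such a space has a regular conditional distribution $\LL(\eta|\Psi)$ given any $\sigma$-algebra $\Psi\subset\mathcal F$ (Theorem 8.5 of \cite{Kal}). This is a $\Psi$-measurable random probability measure whose value at each $A\in\mathcal S$ is a version of $\PP(\eta\in A|\Psi)$. Sets of probability measures carry the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(A)$. Equalities between random objects are meant almost surely. Since $\mathcal S$ is generated by a countable $\pi$-system, equality of random probability measures can be checked one set at a time.

Fix a random element $Y$ of $S$ and random probability measures $\mu_1,\ldots,\mu_n$ on $S$. With $\delta_Y$ the Dirac measure at $Y$, put
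\[
\mu_{n+1}=\delta_Y,\qquad \GG_i=\sigma(\mu_1,\ldots,\mu_i)\quad(1\le i\le n+1).
\]
Thus $\GG_{n+1}=\sigma(\mu_1,\ldots,\mu_n,Y)$.

\begin{definition}
We call $(\mu_1,\ldots,\mu_n)$ \emph{auto-calibrated} if $\mu_i=\LL(Y|\GG_i)$ for all $i\le n$. We call $(\mu_1,\ldots,\mu_m)$ a \emph{martingale} if $\mu_i(A)=\EE[\mu_{i+1}(A)|\GG_i]$ for all $i<m$ and $A\in\mathcal S$.
\end{definition}

The next result is Proposition 2.4 of \cite{WF}. Here, as there, it is an application of the Tower Law.

\begin{proposition}\label{mart}
These four conditions are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\mu_i=\LL(Y|\Psi_i)$ for all $i\le n$, for some filtration $\Psi_1\subset\cdots\subset\Psi_n\subset\mathcal F$;
\item $(\mu_1,\ldots,\mu_n)$ is auto-calibrated;
\item $(\mu_1,\ldots,\mu_n)$ is a martingale and $\mu_n=\LL(Y|\GG_n)$;
\item $(\mu_1,\ldots,\mu_{n+1})$ is a martingale.
\end{enumerate}
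\end{proposition}

\begin{proof}
Condition (ii) says that $\mu_i(A)=\EE[\mu_{n+1}(A)|\GG_i]$ for all $A$ and all $i\le n+1$, the case $i=n+1$ being trivial. Conditioning the equation for $i+1$ on $\GG_i$ gives (iv), and iterating the equations in (iv) gives back (ii). Condition (iii) is (iv) with its last equation written separately. Under (i) we have $\GG_i\subset\Psi_i$, and conditioning on $\GG_i$ gives (ii). Under (ii), the choice $\Psi_i=\GG_i$ gives (i).
\end{proof}

\section{The probability integral transform}\label{pit}
For a distribution function $F$, write $F_-(x)$ for its left limit at $x$, and set $F^{-1}(t)=\inf\{x:F(x)\ge t\}$ for $t\in(0,1)$. Monotonicity and right-continuity give
\begin{equation}\label{quantile}
F^{-1}(t)\le x\iff t\le F(x).
\end{equation}

\begin{definition}
For $x\in\RR$ and $v\in[0,1]$, the \emph{PIT} is $Z(F,x,v)=(1-v)F_-(x)+vF(x)$.
\end{definition}

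\begin{lemma}\label{key}
Let $F$ and $G$ be distribution functions. Let $X$ have distribution function $G$, and let $V$ be uniform and independent of $X$. Then $W=Z(F,X,V)$ is uniform if and only if $F=G$.
\end{lemma}

\begin{proof}
The function $Z(F,x,v)$ is non-decreasing in the lexicographic order on pairs $(x,v)$, because it is non-decreasing in $v$ and $F(x)\le F_-(x')$ for $x<x'$. Fix $(x,v)$ and put $t=Z(F,x,v)$. Then $W\le t$ on the event $\{X<x\}\cup\{X=x,\,V\le v\}$, and $W\ge t$ off it. This event has probability $Z(G,x,v)$, so
\begin{equation}\label{sandwich}
\PP(W<t)\ \le\ Z(G,x,v)\ \le\ \PP(W\le t).
\end{equation}

If $W$ is uniform, both outer terms equal $t$. Taking $v=1$ gives $G(x)=F(x)$.

If $F=G$, the middle term equals $t$. Every $t\in(0,1)$ arises from some pair $(x,v)$, since $F_-(x)\le t\le F(x)$ at $x=F^{-1}(t)$. Hence $t\le\PP(W\le t)\le\PP(W<s)\le s$ whenever $0<t<s<1$. Letting $s\downarrow t$ shows that $W$ is uniform.
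\end{proof}

\begin{remark}
The statement is known. For uniformity see section 5.3 of \cite{Fer}, Lemma 2.1 of \cite{Bro} and Proposition 2.1 of \cite{Rus}. The converse is credited in \cite{WF} to Lemma 3.2 of \cite{Mod}; see also Proposition 2.10 of \cite{SZ} and, for ordered Borel spaces, Theorem 2.4 of \cite{CM}. The lexicographic order is the familiar device of breaking ties at random. It is implicit in the proof of Proposition 3.2 of \cite{WF}, and explicit in Definition 2.10 of \cite{CM}. The saving here is that \eqref{sandwich} holds at \emph{every} pair $(x,v)$. It therefore serves both directions, and jumps and flat stretches of $F$ need no separate treatment.
\end{remark}

\section{Synthetic PIT values}\label{synthetic}
We first recall the construction in \cite{WF}, which follows \cite{KKP} in mapping $S$ to the real line. Fix a jointly measurable real function $g(\mu,y)$ of a probability measure $\mu$ on $S$ and a point $y\in S$. Let $\Gamma_g(\mu)$ be the distribution function of $g(\mu,\cdot)$ under $\mu$, and put
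\[
T(\mu,y,v)=Z\bigl(\Gamma_g(\mu),g(\mu,y),v\bigr).
\]
We call $g$ \emph{faithful} if, for every $\mu$, the map $g(\mu,\cdot)$ generates $\mathcal S$. The basic example is $g(\mu,y)=y$ on $S=\RR$. On any Borel space, an isomorphism onto a Borel subset of $\RR$ is another.

\begin{definition}\label{def}
Let $X_2,\ldots,X_n$ be random elements of $S$ with
\begin{equation}\label{draws}
\LL((X_2,\ldots,X_n)|\GG_{n+1})=\mu_2\otimes\cdots\otimes\mu_n,
\end{equation}
and put $X_{n+1}=Y$. Let $V_1,\ldots,V_n$ be independent uniform variables, jointly independent of $\sigma(\GG_{n+1},X_2,\ldots,X_n)$. The \emph{synthetic PIT values} are $Z_i=T(\mu_i,X_{i+1},V_i)$ for $1\le i\le n$.
\end{definition}

We shall use the usual rule that known quantities may be held fixed under conditioning. If $\xi$ is $\Psi$-measurable, $\kappa=\LL(\eta|\Psi)$, and $h$ is bounded and jointly measurable, then
\begin{equation}\label{freeze}
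\EE[h(\xi,\eta)|\Psi]=\int h(\xi,s)\,\kappa(ds).
\end{equation}
This is the disintegration formula in Theorem 8.5 of \cite{Kal}. The Appendix recalls its proof and checks that the maps used below are measurable.

\begin{theorem}\label{main}
In the setting of Definition \ref{def}, consider the statements:
\begin{enumerate}[label=(\alph*)]
\item $(\mu_1,\ldots,\mu_n)$ is auto-calibrated;
\item for every $i\le n$, $Z_i$ is uniform and independent of $\GG_i$;
\item $Z_1,\ldots,Z_n$ are independent and uniform.
\end{enumerate}
Then {\normalfont(a)} $\Rightarrow$ {\normalfont(b)} $\Rightarrow$ {\normalfont(c)}. If $g$ is faithful, then also {\normalfont(b)} $\Rightarrow$ {\normalfont(a)}.
\end{theorem}

\begin{proof}
For non-random probability measures $\mu,\nu$ on $S$, let $\rho(\mu,\nu)$ be the distribution of $T(\mu,X,V)$ when $(X,V)\sim\nu\otimes\lambda$. By Lemma \ref{key}, $\rho(\mu,\nu)=\lambda$ exactly when $g(\mu,\cdot)$ has the same distribution under $\nu$ as under $\mu$. So $\nu=\mu$ implies $\rho(\mu,\nu)=\lambda$, and the converse holds for faithful $g$.

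\emph{Relation between} (a) \emph{and} (b). Put $\nu_i=\LL(X_{i+1}|\GG_i)$. The Tower Law gives $\nu_i(A)=\EE[\mu_{i+1}(A)|\GG_i]$, so by Proposition \ref{mart}, (a) says that $\nu_i=\mu_i$ for all $i$. Given $\GG_i$, the pair $(X_{i+1},V_i)$ has distribution $\nu_i\otimes\lambda$, so $\LL(Z_i|\GG_i)=\rho(\mu_i,\nu_i)$ by \eqref{freeze}. Thus (b) says that $\rho(\mu_i,\nu_i)=\lambda$ for all $i$. By the first paragraph, (a) implies (b), and (b) implies (a) for faithful $g$.

(b) $\Rightarrow$ (c). Fix Borel sets $B_1,\ldots,B_n\subset[0,1]$ and put $r_i=\rho(\mu_i,\mu_{i+1})(B_i)$. Given $\GG_{n+1}$, the pairs $(X_{i+1},V_i)$ are by construction independent, with distributions $\mu_{i+1}\otimes\lambda$. So \eqref{freeze} gives
\begin{equation}\label{product}
\PP(Z_i\in B_i|\GG_{n+1})=r_i,\qquad
\PP(Z_1\in B_1,\ldots,Z_n\in B_n|\GG_{n+1})=r_1\cdots r_n.
\end{equation}
By the first equation and (b), $\EE[r_i|\GG_i]=\PP(Z_i\in B_i|\GG_i)=\lambda(B_i)$. As $r_1,\ldots,r_{i-1}$ are $\GG_i$-measurable, $\EE[r_1\cdots r_i]=\EE[r_1\cdots r_{i-1}]\,\lambda(B_i)$. Hence
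\[
\PP(Z_1\in B_1,\ldots,Z_n\in B_n)=\EE[r_1\cdots r_n]=\lambda(B_1)\cdots\lambda(B_n).\qedhere
\]
\end{proof}

The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) give Proposition 4.5 of \cite{WF}. Proposition 4.4 of \cite{WF} is the following special case.

\begin{corollary}\label{real}
Let $S=\RR$, and let $F_i$ be the distribution function of $\mu_i$. Take independent uniform variables $U_2,\ldots,U_n,V_1,\ldots,V_n$, jointly independent of $\GG_{n+1}$, and set
\[
Z_i=Z\bigl(F_i,F_{i+1}^{-1}(U_{i+1}),V_i\bigr)\quad(i<n),\qquad Z_n=Z(F_n,Y,V_n).
\]
Then {\normalfont(a)} and {\normalfont(b)} are equivalent, and they imply {\normalfont(c)}.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $g(\mu,y)=y$ and $X_i=F_i^{-1}(U_i)$. Condition \eqref{draws} holds because, by \eqref{quantile} and \eqref{freeze},
\[
\PP\Bigl(\,\bigcap_{i=2}^n\{X_i\le x_i\}\Bigm|\GG_{n+1}\Bigr)
=\PP\Bigl(\,\bigcap_{i=2}^n\{U_i\le F_i(x_i)\}\Bigm|\GG_{n+1}\Bigr)
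=\prod_{i=2}^nF_i(x_i).\qedhere
\]
\end{proof}

\section{Forecast revisions}\label{revisions}
Keep $S=\RR$ and $g(\mu,y)=y$. The factors $r_i$ then have a direct meaning: the function
\[
R(F_i,F_{i+1})(t)=\rho(\mu_i,\mu_{i+1})([0,t]),\qquad 0<t<1,
\]
is what Wilkinson and Ferro call the \emph{revision} from $F_i$ to $F_{i+1}$. So their Proposition 5.3 also follows.

\begin{corollary}
Auto-calibration holds exactly when $\EE[R(F_i,F_{i+1})(t)|\GG_i]=t$ for all $i\le n$ and $t\in(0,1)$.
\end{corollary}

\begin{proof}
Extend the probability space, if necessary, to carry the uniform variables of Corollary \ref{real}; this affects neither condition. Equation \eqref{product} was derived without assuming (b), and shows that $\EE[R(F_i,F_{i+1})(t)|\GG_i]=\PP(Z_i\le t|\GG_i)$. The stated condition is therefore (b).
\end{proof}

\section{Examples}\label{examples}
Two small examples show that the converses omitted from Theorem \ref{main} are false.

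\begin{example}
If $g$ is constant then $Z_i=V_i$, so (b) holds whatever the forecasts are. Some condition on $g$ is therefore needed for (b) $\Rightarrow$ (a).
\end{example}

\begin{example}
In Corollary \ref{real}, take $Y=0$ and $\mu_2=\cdots=\mu_n=\delta_0$. Let $\mu_1$ be Lebesgue measure on $[-W,1-W]$, where $W$ is uniform. Then $Z_1=W$ and $Z_i=V_i$ for $i\ge2$, so (c) holds. But $Z_1$ is $\GG_1$-measurable, so (b) fails. Example 6.3 of \cite{WF} exhibits a subtler failure of this kind.
\end{example}

\section{Discussion}\label{discussion}
Two changes account for the shorter proof. The first is the order of conditioning. The classical argument for independence of PIT values removes one indicator at a time by conditioning on past observations (see, for example, Theorem 2.11 of \cite{SZ}). In the fixed-event setting those observations are the synthetic draws, and one must show that knowing them does not alter the conditional distribution of the next forecast. This is the purpose of Proposition 4.2 of \cite{WF}, whose proof applies a conditional-independence criterion three times. We borrow the idea of removing one factor at a time, but first integrate out all the draws in \eqref{product}. The remaining factors are functions of $\mu_1,\ldots,\mu_{n+1}$, so we only ever condition on the $\sigma$-algebras $\GG_i$. Rolling-event auto-calibration is never needed, and neither are its characterisation, its preservation under $g$, or the reduction to it (Propositions 3.6, 3.8 and 4.2 of \cite{WF}).

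The second change is inequality \eqref{sandwich}. In \cite{WF}, uniformity comes from identifying the set $\{(x,v):Z(F,x,v)\le t\}$ exactly, with cases according to whether $F$ jumps, and the converse is a separate quoted result. The short converse in \cite{SZ} uses the inversion identity $F^{-1}(Z(F,X,V))=X$. That identity is standard when $X$ has distribution function $F$, but, as \cite{CM} point out, this alone does not give the converse for an arbitrary distribution of $X$. Inequality \eqref{sandwich} needs neither the exact set nor inversion. We have not examined the proofs of Lemma \ref{key} in \cite{Mod} and in the supplement to \cite{CM}, and claim no priority over them for this step.

\appendix
\section*{Appendix: Routine verifications}
\begin{proof}[Proof of \eqref{freeze} and of measurability]
If $h(a,s)=\one_C(a)\one_A(s)$, then \eqref{freeze} is immediate from the definition of $\kappa$, and the map $(a,m)\mapsto\int h(a,s)\,m(ds)=\one_C(a)m(A)$ is jointly measurable in $a$ and the probability measure $m$. The monotone class theorem extends both assertions to all bounded jointly measurable $h$. The second assertion shows in turn that
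\begin{align*}
T(\mu,y,v)&=\int\Bigl[\one\bigl(g(\mu,s)<g(\mu,y)\bigr)+v\,\one\bigl(g(\mu,s)=g(\mu,y)\bigr)\Bigr]\mu(ds),\\
\rho(\mu,\nu)(B)&=\int\!\!\int_0^1\one_B\bigl(T(\mu,y,v)\bigr)\,dv\,\nu(dy)
\end{align*}
are measurable in $(\mu,y,v)$ and in $(\mu,\nu)$ respectively.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bro} Brockwell, A. E. (2007). Universal residuals: a multivariate transformation. \emph{Statist. Probab. Lett.} \textbf{77} 1473--1478.

\bibitem{CM} Covington, C. T. and Miller, J. W. (2026). Order invariance of the generalized Rosenblatt transform on standard Borel spaces. arXiv:2610.38818.

\bibitem{Daw} Dawid, A. P. (1984). Statistical theory: the prequential approach. \emph{J. Roy. Statist. Soc. Ser. A} \textbf{147} 278--292.

\bibitem{DGT} Diebold, F. X., Gunther, T. A. and Tay, A. S. (1998). Evaluating density forecasts with applications to financial risk management. \emph{Internat. Econom. Rev.} \textbf{39} 863--883.

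\bibitem{Fer} Ferguson, T. S. (1967). \emph{Mathematical Statistics: A Decision Theoretic Approach}. Academic Press.

\bibitem{GR} Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. \emph{Electron. J. Stat.} \textbf{7} 1747--1782.

\bibitem{Kal} Kallenberg, O. (2021). \emph{Foundations of Modern Probability}, 3rd ed. Springer.

\bibitem{KKP} Kn\"uppel, M., Kr\"uger, F. and Pohle, M.-O. (2022). Score-based calibration testing for multivariate forecast distributions. arXiv:2211.16362.

\bibitem{Mod} Modeste, T. (2023). Doctoral thesis. Cited through \cite{WF}, where it is reference 15.

\bibitem{Nor} Nordhaus, W. D. (1987). Forecasting efficiency: concepts and applications. \emph{Rev. Econ. Stat.} \textbf{69} 667--674.

\bibitem{Rus} R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} \textbf{139} 3921--3927.

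\bibitem{SZ} Str\"ahl, C. and Ziegel, J. (2017). Cross-calibration of probabilistic forecasts. \emph{Electron. J. Stat.} \textbf{11} 608--639. Results are numbered as in arXiv:1505.05314.

\bibitem{Tsy} Tsyplakov, A. (2013). Evaluation of probabilistic forecasts: proper scoring rules and moments. Working paper.

\bibitem{WF} Wilkinson, T. S. and Ferro, C. A. T. (2026). Calibrated probability forecast sequences and measure-valued martingales. arXiv:2606.31621.
\end{thebibliography}

\end{document}
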